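# On Multivariate Singular Spectrum Analysis: A Short Proof of the Imputation and Forecasting Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Alomar and Shah showed that, for $N$ time series of length $T$ under a spatio-temporal factor model, their variant of multivariate singular spectrum analysis (mSSA) imputes and forecasts with mean squared error essentially of order $1/\sqrt{\min(N,T)T}$. We give a short proof. The error of an out-of-sample forecast is an exact sum of four terms, and one scalar noise level controls all four. The argument needs no perturbation theory for singular subspaces, no row-wise error bound and no consistency result for the regression coefficients. It uses fewer assumptions, improves the bounds, and applies to each forecast individually.

## 1. Introduction

The central result of Agarwal, Alomar and Shah [1] is a finite-sample guarantee for imputing and forecasting a noisy, partially observed multivariate time series. It consists of their Theorem 4.1 (imputation) and Theorem 4.3 (out-of-sample forecasting). We prove both from textbook facts.

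**Setup.** There are deterministic latent series $f_1,\dots,f_N$. The value $f_n(t)+\eta_n(t)$ is revealed with probability $\rho\in(0,1]$ and is otherwise missing. The noise variables $\eta_n(t)$ and the missingness indicators are all independent.

**Goal.** One wants to estimate $f_n(t)$ for $t\le T$ (imputation), and to predict it from earlier observations for $T<t\le T+T_1$ (out-of-sample forecasting).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_j$ for the $j$th largest singular value, and $\dagger$ for the pseudoinverse. The map $\mathsf{HSVT}_k$ keeps the top $k$ terms of a singular value decomposition. The letter $C$ denotes absolute constants, and $C(\cdot)$ depends only on its arguments.

### 1.1. Multivariate Singular Spectrum Analysis

Fix a window length $L$ dividing $T$ and $T_1$, and put $p=NT/L$. We assume $2\le L\le p$. The choice made in [1] is $L=\sqrt{\min(N,T)T}$, for which $L\le p$ always holds.

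Cut each sequence $f_n(1),\dots,f_n(T)$ into consecutive blocks of length $L$. Use the blocks as the rows of
$$F=[\,A\ \ a\,]\in\mathbb R^{p\times L},$$
where $a$ is the last column. Thus $F$ is the transpose of the stacked Page matrix of [1]. As in that paper, the algorithm is run with $k=\operatorname{rank}F$.

*Imputation.* Let $\hat\rho=\max(1,S)/(pL)$, where $S$ counts the observed entries of $F$. Form $\tilde F$ from the observations by filling missing entries with zero and dividing by $\hat\rho$. The estimates $\hat f_n(t)$ are the entries of $\hat F=\mathsf{HSVT}_k(\tilde F)$.

*Forecasting.* Now compute $\hat\rho$ in the same way from the entries of $A$ alone. For $t\ge T+L$, let
$$x=(f_n(t-L+1),\dots,f_n(t-1))^\top$$
be the latent lag vector. Let $\tilde A,\tilde a,\tilde x$ be the zero-filled observations of $A,a,x$, each divided by $\hat\rho$. Set
$$\hat A=\mathsf{HSVT}_k(\tilde A),\qquad \hat\beta=\hat A^\dagger\tilde a .$$
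The in-sample forecasts are the entries of $\hat A\hat\beta$. The out-of-sample forecast $\bar f_n(t)$ is $\tilde x^\top\hat\beta$ clipped to $[-B,B]$, where $B$ is the bound on $|f_n|$ from Section 3.

The pseudoinverse and the restriction to $[-B,B]$ both come from the proof in [1, Appendix J], which imposes the restriction when it passes to expectations. Without it the expected error can be infinite (Appendix F.1).

### 1.2. Our Contributions

**A shorter argument.** The proof in [1] first derives an $\ell_{2,\infty}$ bound for $\mathsf{HSVT}$ from Wedin's theorem. It then bounds the error of $\hat\beta$ and compares the forecasts with those from a de-noised test matrix. Finally it intersects five high-probability events and converts the result to an expectation.

We replace these steps with identity (5) in Appendix E. The identity is enough because each coefficient vector in it is a bounded signal, or a noisy copy of one, multiplied by a small pseudoinverse. So we only need these vectors to be short, and never need them to be close to one another.

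Noise, missingness and the estimation of $\rho$ enter through one random number $\delta$. We bound the conditional error for every value of $\delta$, so the forecasting proof has no failure probabilities to track.

**Stronger conclusions.** Up to constants depending on $c,\gamma,\Gamma_1,\Gamma_2$, the bounds compare as follows. The parameters are defined in Sections 3 and 4.

| | Bound in [1] | Bound here |
|---|---|---|
| Imputation | $\dfrac{R^3G\log NT}{\rho^4L}$ | $\dfrac{R^3G}{\rho^2L}$ |
| Out-of-sample forecasting | $\max(1,\lVert\beta^*\rVert_1^2)\dfrac{R^9G^3\log(N\max(T,T_1))}{\rho^4L}\Big(\max\big(1,\frac NT\big)+\frac T{T_1}\Big)$ | $\dfrac{R^8G^2}{\rho^2L}$ |

We need no lower bound on $\rho$ and no spectral assumption on the test period. For imputation we need no spectral assumption at all.

**In-sample forecasting.** The same lemmas give the in-sample bound [1, Theorem 4.2] when $\rho=1$. When $\rho<1$ they give the same rate in $N$ and $T$, but with $R^5$ in place of the stated $R^3$. Appendix F.2 shows that $R^3$ is not attainable in that case.

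## 2. Related Work

**SSA and mSSA.** Forecasting with the minimum-norm linear recurrence is classical in singular spectrum analysis [7]. The model, the algorithm and Proposition 3.1 below are from [1]. So is the use of a trace computation for the noise in the response. Alomar, Dahleh, Mann and Shah [4] extend the analysis to autoregressive noise. Their forecasting bound also passes through coefficient estimation and assumes balanced spectra out of sample.

**Principal component regression (PCR).** The forecasting proof in [1] builds on the fixed-design analysis of Agarwal, Shah and Shen [2], which uses $\ell_{2,\infty}$ bounds and clipped predictions. Agarwal, Harris, Whitehouse and Wu [3] remove the $\ell_1$ norm from the coefficient bound, using perturbation bounds for singular subspaces.

Two works are closest to our argument.

- Bing, Bunea, Strimas-Mackey and Wegkamp [6] bound the risk of PCR through a four-term error decomposition, empirical singular values and the operator norm of the noise. Their training and test points are i.i.d. draws from a factor model.
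- Shen [8] obtains pointwise, high-probability bounds for a causal forecast built on Page matrices, and deduces them from a sharpened coefficient bound. His analysis exploits the small norm of the minimum-norm coefficients, and it uses dual weights analogous to our vector $w$. It assumes bounded condition numbers and a signal-to-noise condition, and its matrices have no missing entries.

We claim neither the short-coefficient observation nor the dual weights as new. Our contribution is the direct route from them to the full theorem of [1], in expectation and with missing data.

**Matrix estimation.** Lemma B.2 is the standard gap-free estimate for a truncated singular value decomposition; see Achlioptas and McSherry [5] for estimates of this kind. We include its proof.

## 3. Model

We use the spatio-temporal factor model of [1].

**Property 1 (Spatial structure).** We have $f_n(t)=\sum_{r=1}^RU_{nr}W_{rt}$, with $|U_{nr}|\le\Gamma_1$ and $|W_{rt}|\le\Gamma_2$.

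This is required for $t\le T$ in the in-sample results. As in [1, Appendix J], it is required for $t\le T+T_1$ in the out-of-sample result. It gives $|f_n(t)|\le B:=R\Gamma_1\Gamma_2$.

**Property 2 (Temporal structure).** For every $r$ and every $m\ge1$, the Hankel matrix $(W_{r,i+j-1})_{i,j\le m}$ has rank at most $G$.

**Proposition 3.1.** *Under Properties 1 and 2, $k\le RG$. If $L>RG$, there is a single $\beta^*\in\mathbb R^{L-1}$ such that*
$$f_n(t)=(f_n(t-L+1),\dots,f_n(t-1))\,\beta^*$$
*for all $n$ and all $t\ge L$ in the period considered. In particular, $a=A\beta^*$.*

The proof is in Appendix A.

## 4. Main Results

The three error measures of [1] are
$$\mathsf{ImpErr}=\frac{\mathbb E\|\hat F-F\|_F^2}{NT},\qquad \mathsf{ForErr}=\frac{\mathbb E\|\hat A\hat\beta-a\|^2}{p},$$
$$\mathsf{TestForErr}=\frac{L}{NT_1}\sum_{n=1}^N\sum_{m=1}^{T_1/L}\mathbb E\big(\bar f_n(T+mL)-f_n(T+mL)\big)^2 .$$

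### 4.1. Assumptions

**Property 3 (Noise).** Each $\eta_n(t)$ has mean zero and $\|\eta_n(t)\|_{\psi_2}\le\gamma$.

**Property 4 (Balanced spectra).** We have $k\ge1$ and $\sigma_k(F)\ge c\sqrt{NT/k}$ for a constant $c>0$.

**Property 5 (Subspace inclusion).** The latent lag vector of each forecast in $\mathsf{TestForErr}$ lies in the row space of $A$.

These are Properties 3, 4 and 6 of [1]. We state the results in terms of
$$K=\gamma+B,\qquad \mu=RGB^2/c^2 .$$

### 4.2. Finite-sample Analysis for Imputation and Forecasting

**Theorem 4.1 (Imputation).** *Under Properties 1–3,*
$$\mathsf{ImpErr}\le \frac{CK^2k}{\rho^2L}\le C(\gamma,\Gamma_1,\Gamma_2)\frac{R^3G}{\rho^2L}.$$

**Theorem 4.2 (In-sample forecasting).** *Under Properties 1–4, for any $\beta^*$ with $A\beta^*=a$,*
$$\mathsf{ForErr}\le C\,(1+\|\beta^*\|^2)\,\frac{K^2\mu}{\rho^2L}.$$
*If $\rho=1$, then $K$ may be replaced by $\gamma$.*

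**Theorem 4.3 (Out-of-sample forecasting).** *Assume Properties 1–4. Let $T+L\le t\le T+T_1$, and suppose that the latent lag vector $x$ of $f_n(t)$ lies in the row space of $A$. Then*
$$\mathbb E\big(\bar f_n(t)-f_n(t)\big)^2\le\frac{CK^2\mu^2}{\rho^2L}.$$
*In particular, under Properties 1–5 and with $L=\sqrt{\min(N,T)T}$,*
$$\mathsf{TestForErr}\le C(c,\gamma,\Gamma_1,\Gamma_2)\,\frac{R^8G^2}{\rho^2\sqrt{\min(N,T)T}} .$$

By the table in Section 1.2, Theorems 4.1 and 4.3 imply the theorems with the same numbers in [1]. The proofs are in Appendices C, D and E.

## 5. Conclusion

The imputation and out-of-sample guarantees for mSSA follow from an operator-norm bound on the noise, Weyl's inequality and one algebraic identity. The time-series structure is used only in Proposition 3.1. The argument therefore also applies to fixed-design PCR with bounded low-rank covariates under the corresponding assumptions.

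## Appendix A. Proof of Proposition 3.1

Call $L$ consecutive values of a series a *window*. Any finite set of windows of $W_{r\cdot}$ forms a submatrix of one of its Hankel matrices. Hence the windows of all $R$ factors span a space $V\subseteq\mathbb R^L$ of dimension at most $RG$. Every window of every $f_n$ lies in $V$, so $k\le RG$.

If $L>RG$, choose $\theta\ne0$ orthogonal to $V$. If $\theta_L=0$, then $(0,\theta_1,\dots,\theta_{L-1})$ is also orthogonal to $V$: its inner product with a window of $W_{r\cdot}$ equals that of $\theta$ with the window starting one step later. Repeat this shift until the last coordinate is nonzero, and rescale the result to $(\beta^*,-1)$. ∎

## Appendix B. Helper Lemmas

We use three textbook facts.

- **Weyl's inequality.** $|\sigma_j(M+Z)-\sigma_j(M)|\le\|Z\|$ for every $j$.
- **Binomial bounds.** If $S\sim\mathrm{Bin}(m,\rho)$, then $\mathbb P(S\le m\rho/2)\le e^{-m\rho/8}$ and $\mathbb E(S/m-\rho)^4\le C/m^2$.
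- **Norm of a random matrix** [9, Theorem 4.4.5]. Let a $p\times q$ matrix have independent, centered entries of $\psi_2$ norm at most $K$. For each $u>0$, its norm is at most $CK(\sqrt p+\sqrt q+u)$ with probability at least $1-2e^{-u^2}$.

### B.1. A Single Noise Level

Let $M=F$ for imputation and $M=A$ for forecasting. Let $Y$ be the zero-filled observation of $M$, so that $\tilde M=Y/\hat\rho$. Define
$$\delta=\frac1{\hat\rho}\left(\frac{\|Y-\rho M\|}{\sqrt p}+B\sqrt p\,|\hat\rho-\rho|+K\right).$$
Since $\hat\rho\le1$, we have $\delta\ge K\ge B$. For a random vector or scalar $\xi$, write
$$\operatorname{rms}(\xi)=\mathbb E\big[\,\|\xi\|^2\ \big|\ \text{observations of }M\,\big]^{1/2}.$$
This quantity satisfies the triangle inequality, and the conditioning fixes $\delta$.

**Lemma B.1.** *Under Properties 1 and 3, the following hold.*

*(i) $\mathbb E\delta^2\le CK^2/\rho^2$.*

*(ii) $\|\tilde M-M\|\le\delta\sqrt p$.*

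*(iii) Let $z$ list at most $p$ latent entries outside $M$, and let $\tilde z$ be its zero-filled observation divided by $\hat\rho$. If a matrix $H$ depends only on observations outside $z$, then*
$$\operatorname{rms}\big(H(\tilde z-z)\big)\le\delta\operatorname{rms}(\|H\|_F).$$

*Proof.* (i) The entries of $Y-\rho M$ are independent and centered, with $\psi_2$ norm at most $CK$. The matrix has $p$ rows and at most $p$ columns, so integrating the tail bound gives $\mathbb E\|Y-\rho M\|^4\le CK^4p^2$.

Let $M$ have $m\ge p$ entries, of which $S$ are observed. Since $|\hat\rho-S/m|\le1/m$, we have $\mathbb E(\hat\rho-\rho)^4\le C/p^2$. Therefore $\mathbb E(\hat\rho\delta)^4\le CK^4$.

The ratio $\rho/\hat\rho$ never exceeds $m\rho$, and it exceeds $2$ with probability at most $e^{-m\rho/8}$. Hence
$$\mathbb E(\rho/\hat\rho)^4\le16+(m\rho)^4e^{-m\rho/8}\le C.$$
The Cauchy–Schwarz inequality now gives (i).

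(ii) Use $\hat\rho(\tilde M-M)=(Y-\rho M)+(\rho-\hat\rho)M$ and $\|M\|\le\|M\|_F\le Bp$.

(iii) In the same way, $\hat\rho(\tilde z-z)=\xi+(\rho-\hat\rho)z$, where $\xi$ has independent, centered coordinates of variance at most $K^2$. Condition on all observations outside $z$. The mean of $\hat\rho^2\|H(\tilde z-z)\|^2$ is then at most
$$\big(K^2+B^2p(\hat\rho-\rho)^2\big)\|H\|_F^2\le\hat\rho^2\delta^2\|H\|_F^2 .$$
Divide by $\hat\rho^2$ and average over the observations outside $M$. ∎

If $\rho=1$, then $\hat\rho=1$, and $Y-\rho M$ and $\xi$ consist of the noise $\eta$ alone. In that case (i)–(iii) also hold with $\gamma$ in place of $K$, both in the lemma and in the definition of $\delta$.

### B.2. Matrix Estimation via HSVT

**Lemma B.2.** *Let $\operatorname{rank}M\le k$, $\tilde M=M+Z$ and $\hat M=\mathsf{HSVT}_k(\tilde M)$. Let $P$ be the orthogonal projection onto the column space of $\hat M$. Then*
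$$\tilde M\hat M^\dagger=\hat M\hat M^\dagger=P,\qquad \|(I-P)M\|\le2\|Z\|,\qquad \|\hat M-M\|_F^2\le5k\|Z\|^2 .$$

*Proof.* The identities, and also $P\tilde M=\hat M$, can be read off the singular value decomposition of $\tilde M$. By Weyl's inequality, $\|(I-P)\tilde M\|=\sigma_{k+1}(\tilde M)\le\|Z\|$, which gives the second claim. Finally, $\hat M-M=PZ-(I-P)M$. These two terms are orthogonal, and each has rank at most $k$. ∎

## Appendix C. Proof of Theorem 4.1

Lemmas B.2 and B.1(ii) give $\|\hat F-F\|_F^2\le5kp\,\delta^2$. Divide by $NT=pL$ and apply Lemma B.1(i). The second bound follows from $k\le RG$ and $K\le R(\gamma+\Gamma_1\Gamma_2)$. ∎

*Remark.* The approximately low-rank imputation theorem of [1, Section 5] follows in the same way. There $F$ is within $\epsilon'=R\Gamma_1\epsilon$, entrywise, of a matrix $F_0$, and the algorithm uses $k=\operatorname{rank}F_0\le RG$. Apply Lemma B.2 to $F_0$, with $\|Z\|\le\delta\sqrt p+\epsilon'\sqrt{pL}$. This gives
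$$\mathsf{ImpErr}\le Ck\left(\frac{K^2}{\rho^2L}+\epsilon'^2\right),$$
which implies the bound stated there because $\epsilon^2\le\epsilon+\epsilon^3$.

## Appendix D. Proof of Theorem 4.2

**Setup, notation.** Here and in Appendix E we apply both lemmas with $M=A$ and $Z=\tilde A-A$. Put
$$s=c\sqrt{\frac{NT}{RG}},\qquad \nu=\frac{B\sqrt p}{s}=\sqrt{\frac\mu L},\qquad \beta=A^\dagger a .$$
Property 4 gives $c^2NT\le\|F\|_F^2\le B^2NT$, so $c\le B$. Together with $k\le RG$ and $L\le p$, this yields
$$\sigma_k(F)\ge s,\qquad \|a\|\le\nu s,\qquad 1\le k\le RG\le\mu,\qquad \sqrt k\le\nu\sqrt p .\tag{1}$$

**Bounding the error.** Since $F=A[\,I\ \ \beta^*]$, we have $\sigma_k(A)\ge s/\sqrt{1+\|\beta^*\|^2}$. As $\operatorname{rank}A\le k$, it follows that $\|\beta\|^2\le(1+\|\beta^*\|^2)\nu^2$. Also $A\beta=a$, so
$$\hat A\hat\beta-a=P(\tilde a-a)-(I-P)A\beta .$$
By the two lemmas and (1),
$$\operatorname{rms}(\hat A\hat\beta-a)\le\delta\sqrt k+2\delta\sqrt p\,\|\beta\|\le3\delta\nu\sqrt{p\,(1+\|\beta^*\|^2)} .$$
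Square, divide by $p$ and apply Lemma B.1(i). For $\rho=1$, use the version of that lemma with $\gamma$ in place of $K$. ∎

## Appendix E. Proof of Theorem 4.3

We show that, whatever the observations of $A$ are,
$$\operatorname{rms}\big(\bar f_n(t)-f_n(t)\big)\le19\,\delta\nu\sqrt\mu .\tag{2}$$
Squaring (2) and applying Lemma B.1(i) gives the first claim of the theorem. The second follows by averaging, since $K^2\mu^2\le C(c,\gamma,\Gamma_1,\Gamma_2)R^8G^2$.

If $\delta\sqrt p>s/4$, then $B<4\delta\nu$. The error is at most $2B<8\delta\nu$, so (2) holds. From now on assume $\delta\sqrt p\le s/4$.

**Step 1. Three short vectors.** Both $\|Z\|$ and $\|a\|$ are at most $\delta\sqrt p\le s/4$. The matrix $[\,A\ \ 0\,]$ differs from $F$ by $\|a\|$ in norm. Weyl's inequality therefore gives $\sigma_k(A)\ge3s/4$ and $\sigma_k(\tilde A)\ge s/2$. Since $A$ and $\hat A$ have rank at most $k$,
$$\|A^\dagger\|\le2/s,\qquad\|\hat A^\dagger\|\le2/s .$$
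Let $w=(A^\dagger)^\top x$. From (1) and $\|x\|\le B\sqrt L$,
$$\|\beta\|\le2\nu,\qquad\|w\|\le2\sqrt{\mu/p}.\tag{3}$$
Write $\hat\beta=\hat A^\dagger a+\hat A^\dagger(\tilde a-a)$. Lemma B.1(iii) and (1) give
$$\operatorname{rms}(\hat\beta)\le2\nu+\frac{2\delta\sqrt k}{s}\le2\nu+\frac12\sqrt{\frac kp}\le3\nu .\tag{4}$$

**Step 2. The identity.** Since $B\le\delta$, we have $\nu\le1/4$, and so $L\ge16\mu>RG$. Proposition 3.1 thus gives $a=A\beta^*$ and $f_n(t)=x^\top\beta^*$. In particular, $a=A\beta$.

Because $x$ lies in the row space of $A$, we have $x=A^\top w$. Hence $f_n(t)=w^\top a$ and $x^\top\hat\beta=w^\top A\hat\beta$. By Lemma B.2, $A\hat\beta=\tilde A\hat\beta-Z\hat\beta=P\tilde a-Z\hat\beta$. Therefore
$$\tilde x^\top\hat\beta-f_n(t)=\hat\beta^\top(\tilde x-x)+w^\top\Big[P(\tilde a-a)-(I-P)A\beta-Z\hat\beta\Big].\tag{5}$$

**Step 3. Bounding the four terms.** The entries of $x$ occur after time $T$, so $\hat\beta$ depends only on observations outside $x$. Lemmas B.1 and B.2, with (1), (3) and (4), give
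$$\operatorname{rms}\big(\hat\beta^\top(\tilde x-x)\big)\le3\delta\nu,\qquad \operatorname{rms}\big(P(\tilde a-a)\big)\le\delta\sqrt k\le\delta\nu\sqrt p,$$
$$\|(I-P)A\beta\|\le4\delta\nu\sqrt p,\qquad \operatorname{rms}(Z\hat\beta)\le3\delta\nu\sqrt p .$$
The rms of (5) is therefore at most
$$3\delta\nu+2\sqrt{\mu/p}\cdot8\delta\nu\sqrt p\le19\,\delta\nu\sqrt\mu .$$
Clipping cannot increase the error, because $|f_n(t)|\le B$. This proves (2). ∎

## Appendix F. Two Counterexamples

These examples explain the form of our statements. The proofs above do not use them.

### F.1. Unclipped Forecasts

Take $f_n\equiv1$, standard Gaussian noise and $\rho=1/2$. For large $L$, every hypothesis of [1, Theorem 4.3] holds.

With positive probability, the only observed entries of $F$ are the first and last entries of one row, and the first entry of $x$ is also observed. Call these three values $v_1,v_2,v_3$. They are independent $\mathcal N(1,1)$ variables. On this event $\hat\rho$ is constant and $\tilde x^\top\hat\beta=v_2v_3/(\hat\rho v_1)$. Since $\mathbb Ev_1^{-2}=\infty$, the unclipped forecast has infinite mean squared error.

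### F.2. The Power of $R$ in the In-sample Bound

The argument in [1, Appendix G] bounds the $\psi_2$ norm of an entry of $Y-\rho M$ by a multiple of $\gamma$. For $\rho<1$, missingness adds a term of order $B$. This term does affect the in-sample bound.

**Construction.** Let $R$ be large and even. Put $D=2R+1$ and $T=2DR\ge4R^2$, and let $N\in[T^3,2T^3)$ be a power of two. Then $L=T$, $p=N$ and $F=UW$. Take $\eta=0$ and $\rho=1/2$. Let $\mathbf 1,u,h_1,\dots,h_R$ be distinct columns of an $N\times N$ Hadamard matrix, and set
$$U_{nr}=4+(-1)^ru_n+(h_r)_n,\qquad W_{rt}=4+(-1)^r2^{t-T}+R^{-1/2}\cos(2\pi rt/D).$$

**The hypotheses hold.** For $t\le T$, both factors lie in $[2,6]$, so $4R\le f_n(t)\le36R$. Property 2 holds with $G=4$. The recurrence
$$f_n(t)=2f_n(t-1)+f_n(t-D)-2f_n(t-D-1)$$
gives a $\beta^*$ with three nonzero entries and $\|\beta^*\|_1=5$.

Projecting onto the span of the $h_r$ shows that $\sigma_R(U)\ge\sqrt N$. On $t\le T/2$, the constant and the cosines are mutually orthogonal, so
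$$\sigma_R(W)\ge\sqrt{T/(4R)}-\sqrt R\,2^{1-T/2}\ge\tfrac13\sqrt{T/R}.$$
Thus $\operatorname{rank}F=R$, and Property 4 holds with $c=1/3$. The bound in [1, Theorem 4.2] would give $\mathsf{ForErr}=O(R^3\log R/T)$.

**Lower bound.** The vector of in-sample forecasts lies in the column space of $Y$. It therefore equals $(A+E)b$ for some $b$, where $E=2Y-A$ has independent symmetric entries $\pm f_n(t)$. Let $Q$ project onto the column space of $U$.

The matrix $\mathbb E[E^\top E]$ is diagonal, with entries between $(4R)^2N$ and $(36R)^2N$. Moreover,
$$\mathbb E\|E^\top E-\mathbb E[E^\top E]\|_F^2\le T^2N(36R)^4=o(R^4N^2),\qquad \mathbb E\|QE\|_F^2\le RT(36R)^2=o(R^2N).$$
By Markov's inequality, with probability at least $1/2$, every $b$ satisfies
$$\|Eb\|\le37R\sqrt N\|b\|,\qquad\|(I-Q)Eb\|\ge3R\sqrt N\|b\| .$$

On this event, put $e=\|(A+E)b-a\|/\sqrt N$. Applying $I-Q$ to the residual gives $e\ge3R\|b\|$. The vector $g=F^\top u/N$ has entries
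$$g_t=R\,2^{t-T}+R^{-1/2}\sum_{r=1}^R(-1)^r\cos(2\pi rt/D),$$
so $g_T=R$ and $\|g\|\le2\sqrt T$. Taking the inner product of the residual with $u/N$ gives
$$e\ge R-(2\sqrt T+37R)\|b\|\ge R-21\sqrt T\|b\|\ge R-7\sqrt T\,e/R .$$
Hence $e\ge R^2/(8\sqrt T)$, and $\mathsf{ForErr}\ge R^4/(128T)$. For large $R$ this exceeds any constant multiple of $R^3\log R/T$.

## References

[1] A. Agarwal, A. Alomar and D. Shah. On multivariate singular spectrum analysis: tensor and matrix variants. arXiv:2006.13448.

[2] A. Agarwal, D. Shah and D. Shen. On model identification and out-of-sample prediction of principal component regression: applications to synthetic controls. arXiv:2010.14449.

[3] A. Agarwal, K. Harris, J. Whitehouse and Z. S. Wu. Adaptive principal component regression with applications to panel data. *NeurIPS*, 2023. arXiv:2307.01357.

[4] A. Alomar, M. Dahleh, S. Mann and D. Shah. SAMoSSA: multivariate singular spectrum analysis with stochastic autoregressive noise. arXiv:2305.16491.

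[5] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *Journal of the ACM* 54(2), 2007.

[6] X. Bing, F. Bunea, S. Strimas-Mackey and M. Wegkamp. Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond. arXiv:2007.10050.

[7] N. Golyandina, V. Nekrutkin and A. Zhigljavsky. *Analysis of Time Series Structure: SSA and Related Techniques.* Chapman & Hall/CRC, 2001.

[8] D. Shen. From control to treatment: causal forecasting beyond the observed panel. arXiv:2606.18512.

[9] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, first edition, 2018.
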